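# Cycle cover with short cycles and bounded congestion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that every edge of an undirected $n$-vertex graph lies on a simple cycle with at most $k$ edges. We show that, for every $\epsilon\in(0,1]$, the graph can be covered by simple cycles with at most $k^{1+\epsilon}(\log n)^{O(1)}$ edges each, so that no edge is used more than $O(1/\epsilon)$ times. More generally, if $s$ is at least a fixed power of $\log n$, there is a cover by cycles of size at most $sk$ that uses every edge $O(1+\log k/\log s)$ times, and it can be found in expected polynomial time. We prove that this bound, as a function of $k$ and $s$, is tight up to a constant factor. For fixed $\epsilon$, we obtain a constant-factor approximation for the bounded cycle cover problem with arbitrary nonnegative edge costs, when the size bound is relaxed from $k$ to $k^{1+\epsilon}(\log n)^{O(1)}$. Our main tool is a two-coloring of a bounded-degree graph under which pairs joined by short monochromatic paths can be routed with small load.

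## 1 Introduction

A cycle cover of a graph is a collection of simple cycles whose union contains every edge. In a communication network, such a cover provides a backup route for each link. The *size* of the cycles, that is, their number of edges, controls the quality of these routes. The *congestion*, which is the largest number of cycles through one edge, controls the capacity that must be reserved on a link.

Either quantity is easy to control alone. Let $k$ be such that every edge lies on a cycle of size at most $k$. Taking one such cycle per edge gives short cycles, but the congestion can be huge. On the other hand, Jaeger's 8-flow theorem [11] gives every bridgeless graph a cover of congestion 3, but its cycles can be as long as the graph.

Two lines of work try to control both. The *bounded cycle cover problem* of Hochbaum and Olinick [8] asks for a cheapest cover by cycles of size at most $k$. Immorlica, Mahdian and Mirrokni [9] gave an $O(\ln k)$-approximation for the case of uniform edge costs. Parter and Yogev [16], motivated by resilient distributed computation, proved that there is always a cover with cycle size $k(\log n)^{O(1)}$ and congestion $(\log n)^{O(1)}$. These results leave open whether the constant congestion of Jaeger's theorem can be achieved with short cycles.

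In this paper, we show that it can, and determine the trade-off. There is an absolute constant $a$ such that, for every $s\ge(\log n)^a$, we can find in expected polynomial time a cover with cycle size at most $sk$ and congestion
$$O\left(1+\frac{\log k}{\log s}\right).$$
Thus size $k^{1+\epsilon}(\log n)^a$ suffices for congestion $O(1/\epsilon)$, for any $\epsilon\in(0,1]$. In particular, every bridgeless graph of polylogarithmic diameter has a cover with cycles of polylogarithmic size and constant congestion. We know of no earlier result for general graphs that combines constant congestion with a size bound polynomial in $k$ and $\log n$.

We also prove a matching lower bound. On some graphs with $O(k^2)$ vertices, cycles of size $sk$ force congestion $\Omega(\log k/\log s)$, for every $s\geq 2$. So the exponent $1+\epsilon$ cannot be replaced by 1. A standard example shows that some dependence of the size on $n$ is needed too.

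A cover of congestion $c$ costs at most $c$ times the total cost of the edges, for all nonnegative cost functions at once. We therefore get a constant-factor approximation for the weighted bounded cycle cover problem with the relaxed size bound. We do not improve the ratio of [9] when the bound $k$ must be met exactly. Our constants, including $a$, are large, and we have not optimized them.

The algorithm cuts the long cycles from Jaeger's theorem into segments and closes them up with connecting paths. The difficulty is to keep these paths from piling up on any edge. We show that a graph of bounded degree can be two-colored so that pairs joined by monochromatic paths of length $r$ can be routed with load roughly proportional to $r$. Where a color class grows slowly, it splits into small pieces that we cover separately. Where it grows quickly, we join most segments by paths much shorter than the segments themselves, and need few long paths. Both kinds of path then have very small expected load, and the local lemma turns this into constant congestion.

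**Related Works.** Without a size bound, covers of linear total length were obtained by Itai et al. [10], and improved by Alon and Tarsi [1] and by Bermond et al. [2]. Short cycle decompositions [3] consist of edge-disjoint cycles, but may leave a linear or larger number of edges uncovered. Knauer [12] recently proved that every graph has a cycle basis of congestion $O(\log n)$, and Long et al. [13] made this algorithmic.

We use several existing ideas. The cover of [16] is our starting point, and the search for short cycles in a contracted graph in Lemma 4.3 also appears there. The potential function in Lemma 3.1 comes from the hop-constrained expander decompositions of Haeupler, Räcke and Ghaffari [7]. Lemma 4.1 adapts an argument of Papasoglu [15] on graphs of polynomial growth. The counting in Lemma 5.1 is familiar from multiple interval graphs [6].

**Structure of the Paper.** Section 2 gives definitions and the results that we quote. Section 3 presents an algorithm for unions of cycles with few intersections, and Section 4 analyzes it. Section 5 reduces general graphs to this case and proves the main result, Theorem 5.1. Section 6 treats costs, lengths and diameter. Section 7 contains the lower bounds.

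## 2 Problem statement

The input is a simple undirected graph $G$ on $n\ge3$ vertices, and an integer $k$ such that every edge lies on a cycle of size at most $k$. We may assume $k\le n$. All cycles are simple. The *size* of a cover is the largest size of its cycles. Given $s$, we seek a cover of size at most $sk$ with small congestion. Auxiliary graphs may have loops and parallel edges, and $\log$ has base 2.

A subgraph is *even* if all its degrees are even. An even subgraph splits into edge-disjoint cycles. We use four known results.

FACT 2.1 (Jaeger [11]). *Every bridgeless multigraph is the union of three even subgraphs, which can be found in polynomial time.*

FACT 2.2 (Parter and Yogev [16, Theorem 2]). *If every edge of an $n$-vertex graph lies on a cycle of size at most $k$, then a cover of size $k(\log n)^{O(1)}$ and congestion $(\log n)^{O(1)}$ can be found in polynomial time.*

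FACT 2.3 (Filtser [5]). *For every $k\ge1$, the vertices of an $n$-vertex graph can be partitioned, in expected polynomial time, into sets inducing connected subgraphs of diameter $O(k\log n)$, so that each ball of radius $k$ meets $O(\log n)$ of the sets.*

FACT 2.4 (the local lemma; Moser and Tardos [14]). *Consider finitely many events, each determined by some members of a finite set of independent random variables. Suppose that for every event, the events sharing a variable with it, itself included, have total probability at most $1/4$. Then some outcome avoids all the events. It can be found with an expected number of resamplings at most the number of events.*

## 3 The algorithm

A family $\mathcal C$ of $N$ cycles in a multigraph is *$\Delta$-sparse* if each cycle has at most $\Delta$ edges and shares a vertex with at most $\Delta$ other cycles of the family. In this section and the next, we cover the union of such a family. We assume that $\Delta\ge\log N$ and that $\Delta\ge\Delta_0$, a sufficiently large absolute constant. Let $b$ be the power of two with $\Delta^{20}\le b<2\Delta^{20}$.

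Let $\Gamma$ be the graph whose *nodes* are the cycles of $\mathcal C$, two nodes being adjacent if they share a vertex. Its maximum degree is at most $\Delta$.

A *piece* is a bridgeless subgraph with at most $\Delta^{82}$ edges. By Fact 2.1, it is enough to cover the union of $\mathcal C$ by pieces so that every edge lies in a bounded number of them. The algorithm does this with the help of a *router*, described below, which maintains a two-coloring of $\Gamma$. The other steps are specified in Section 4.

ALGORITHM 3.1.

- Initialize the router with the ranges $4b$, $2b^2$ and $9b^3$.
- For each color class of the current coloring, divide its nodes into thin and fat ones.
  - Group the thin nodes into pieces (Section 4.1).
  - Apply Fact 2.1 to the union of the fat nodes. Keep the short cycles as pieces. Cut the long ones into segments, and arrange the segments into rings (Section 4.2).
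- Submit the demands of Section 4.3 to the router. If it performs an update, discard all pieces and return to the second step, keeping the router's new state.
- Choose connectors from the routings, and so turn every ring into a piece.
- Cover each piece using Fact 2.1.

### 3.1 Routing local demands

A *demand* $\mu$ assigns nonnegative weights to pairs $(u,v)$ of nodes, where $u=v$ is allowed. Its total weight is $|\mu|$. Its *density* is the maximum, over all nodes, of the weight of the pairs containing that node. Given a coloring, $\mu$ is *$r$-local* if each pair of positive weight is joined by a monochromatic path with at most $r$ edges.

A *routing* gives each such pair a probability distribution on the paths of $\Gamma$ joining it. These paths may use both colors. The *load* of a node $w$ is $\sum_{(u,v)}\mu(u,v)\Pr[w\text{ lies on the path of }(u,v)]$.

LEMMA 3.1. *Fix three positive integers, called ranges. There is a procedure, the router, that maintains a two-coloring of $\Gamma$ and behaves as follows. Given a range $r$ and a demand of density at most $\delta$ that is $r$-local for the current coloring, it does one of two things:*

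- *it returns a routing whose paths have at most $\Delta^2r$ nodes and whose loads are at most $\Delta^7r\delta$; or*
- *it performs an update, which may change the coloring.*

*Each call takes polynomial time, and any sequence of calls causes $O(N\log N)$ updates.*

*Proof.* For each integer $j\ge0$ and each range $r$, the router keeps a length function $y_{j,r}$ on the edges of $\Gamma$. All lengths start at 1 and never decrease. Let $H_j$ be the set of endpoints of the edges with $y_{j,r}>2$ for some $r$. Define the *level* of a node by
$$\phi(v)=\max\big(\{0\}\cup\{\,j+1-\mathrm{dist}_\Gamma(v,w): j\ge0,\ w\in H_j\}\big),$$
where $\mathrm{dist}_\Gamma$ is the unweighted distance. Let $U_j=\{v:\phi(v)\ge j\}$. These sets only grow over time.

The color of a node is the parity of its level. Levels of adjacent nodes differ by at most one, so a monochromatic path stays on one level $j$. It therefore avoids $H_j$, and all its edges have $y_{j,r}\le2$.

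*Answering a call.* Scale the demand so that $\delta=1$, and split it according to level. Put
$$h=\lceil4r\ln(30N)\rceil,\qquad \kappa=720(\Delta+1)h\ln N.$$
Let $\mu$ be the unrouted demand on level $j$. If $|\mu|\le1$, route it along the monochromatic paths. Otherwise, find a maximum total flow on paths with at most $h$ edges, in which each pair $p$ sends at most $\mu(p)$ and each edge carries at most $\kappa$. This linear program can be solved in polynomial time using a layered copy of $\Gamma$. If its value is at least $|\mu|/4$, keep the flow, subtract the routed amounts from $\mu$, and repeat.

If the value is smaller, duality gives $z_e\ge0$ and $\xi_p\ge0$ such that
$$\kappa\sum_ez_e+\sum_p\mu(p)\xi_p<\frac{|\mu|}4,$$
and $\xi_p+\sum_{e\in P}z_e\ge1$ for every path $P$ with at most $h$ edges that joins the pair $p$. The router then performs an update: it adds $2hz$ to $y_{j,r}$ and ends the call.

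Let $\mu'$ be the restriction of $\mu$ to the pairs with $\xi_p\le1/2$. Then $|\mu'|\ge|\mu|/2>1/2$, and the total length added is at most $h|\mu'|/\kappa$. Each pair of $\mu'$ had $y_{j,r}$-distance at most $2r$ before the update. Afterwards its distance is at least $h$, since a path joining it either has more than $h$ edges or has gained length at least $h$.

*Bounding the updates.* Fix a moment in time, a level $j$ and a range $r$. Let $W$ be the set $U_j$ at that moment. We claim that the updates made so far to $y_{j,r}$ satisfy
$$\sum|\mu'|\le30|W|\ln N. \tag{3.1}$$
All pairs in these updates lie in $W$. Replay the updates with $W$ held fixed. Write $d$ for the $y_{j,r}$-distance, and for $u\in W$ define
$$V(u)=\sum_{w\in W}e^{-d(u,w)/(2r)}.$$
This number lies in $[1,N]$ and never increases.

Consider a pair $(u,v)$ of $\mu'$ just before its update. Let $p_u$ be the distribution on $W$ with $p_u(w)=e^{-d(u,w)/(2r)}/V(u)$, and define $p_v$ likewise. Since $d(u,v)\le2r$, we have $p_v\ge e^{-2}p_u$.

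Let $W_x$ be the set of nodes of $W$ at distance at least $h/2$ from $x$ after the update. Then $W_u\cup W_v=W$. Hence either $p_u(W_u)\ge1/2$, or $p_v(W_v)\ge e^{-2}/2>1/15$. So for some $x\in\{u,v\}$, the new value of $V(x)$ is at most
$$\tfrac{14}{15}V(x)+Ne^{-h/(4r)}\le\tfrac{29}{30}V(x).$$
Thus every pair of $\mu'$ contains a node at which $\ln V$ drops by at least $1/30$. As the density is at most 1, there are at least $|\mu'|$ such nodes. The potential $\sum_{u\in W}\ln V(u)$ lies between 0 and $|W|\ln N$, which proves (3.1).

By (3.1), the total length added to $y_{j,r}$ is at most $|U_j|/(24(\Delta+1))$. An edge of length more than 2 has gained more than 1. With three ranges and two endpoints per edge, we get $|H_j|\le|U_j|/(4(\Delta+1))$.

By the definition of $\phi$, each node of $U_{j+1}$ lies in $H_j$, lies in $U_{j+2}$, or has a neighbor in $U_{j+2}$. Therefore
$$|U_{j+1}|\le\frac{|U_j|}{4(\Delta+1)}+(\Delta+1)|U_{j+2}|.$$
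At any moment, $U_j$ is empty for all large $j$. Downward induction now gives $|U_{j+1}|\le|U_j|/(2(\Delta+1))$ for all $j$. So there are at most $1+\log N$ levels, and $\sum_j|U_j|\le2N$. Every update has $|\mu'|>1/2$, so (3.1) bounds their number by $O(N\log N)$.

*Bounding the load.* A call with no update combines $O(\log N)$ flows on each of $O(\log N)$ levels. Each flow puts load at most $\Delta\kappa$ on a node, apart from one-node paths, which contribute at most 1 in total. The final remainders contribute at most 1 per level. The load is therefore $O(\Delta^6r)$, since $\log N\le\Delta$. For $\Delta\ge\Delta_0$ this is at most $\Delta^7r$, and also $h+1\le\Delta^2r$. $\square$

## 4 Analysis

Fix a color class $S$. In Sections 4.1 and 4.2, distances between nodes and balls $B(u,\rho)$ refer to the unweighted graph $\Gamma[S]$. A node $u\in S$ is *thin* if $|B(u,b)|\le b^4$, and *fat* otherwise.

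### 4.1 Covering the thin nodes

LEMMA 4.1. *The thin nodes of $S$ can be partitioned in polynomial time into five sets, each inducing a subgraph of $\Gamma$ whose components have at most $b^4$ nodes.*

*Proof.* Put $\rho_i=b/2^i$, $m_0=b^4$ and $m_{i+1}=m_i/\rho_{i+1}$. Let $Z_0$ be the set of thin nodes. We construct $Z_0\supseteq Z_1\supseteq\dots\supseteq Z_5$ so that the components of $\Gamma[Z_i\setminus Z_{i+1}]$ have at most $b^4$ nodes, and
$$|Z_i\cap B(u,\rho_i)|\le m_i\quad\text{for every thin }u. \tag{4.2}$$
This holds for $i=0$ by definition.

Given $Z_i$, start with $Z_{i+1}=Z_i$. Suppose that a thin node $u$ violates (4.2) for $i+1$. Among the $\rho_{i+1}$ spheres around $u$ with radii $\rho_{i+1}+1,\dots,\rho_i$, one contains at most $m_{i+1}$ nodes of $Z_i$. Let $\rho$ be its radius. Add these nodes to $Z_{i+1}$, and remove $B(u,\rho-1)$ from $Z_{i+1}$.

This step decreases $|Z_{i+1}|$. After it, each component of $\Gamma[Z_i\setminus Z_{i+1}]$ avoids the sphere. It therefore lies inside $B(u,b)$ or inside a previous component, and has at most $b^4$ nodes. After at most $N$ steps, no violation remains.

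Finally, $m_5=2^{15}/b<1$, so (4.2) shows that $Z_5$ is empty. The five sets are the differences $Z_i\setminus Z_{i+1}$. $\square$

For each component in the lemma, take the union of its cycles. This union is bridgeless and has at most $\Delta b^4\le\Delta^{82}$ edges, so it is a piece. Pieces from the same set are vertex-disjoint. Hence each edge lies in at most five of these pieces for each color.

### 4.2 Arranging the fat nodes into rings

Choose a maximal set of fat nodes at pairwise distance more than $2b$, and call them centers. Assign each node of $S$ within distance $2b$ of a center to a nearest center. The nodes assigned to one center form a *cell*. Every fat node lies in a cell, and two nodes of a cell are at distance at most $4b$. A cell contains the ball of radius $b$ around its center, so it has more than $b^4$ nodes.

Let $F$ be the union of the fat cycles of $S$. For each edge $e$ of $F$, fix a fat cycle $o(e)\in S$ containing it, called its *owner*. Each node owns at most $\Delta$ edges. Two edges with a common vertex have equal or adjacent owners.

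Cover $F$ by three even subgraphs, and split each into cycles. A cycle with fewer than $5b^3$ edges becomes a piece. Cut every other cycle into *blocks*, which are paths with at least $b^3$ and fewer than $2b^3$ edges. Extend each block by $b^3$ edges in both directions along its cycle. The resulting path is a *segment*, and the two added parts are its *ends*.

Within one even subgraph, each edge lies in at most three segments, and each segment shares edges with at most four others. We can therefore divide all segments into 15 *families*, each consisting of edge-disjoint segments. Fix one family.

LEMMA 4.2. *For each end we can choose, in expected polynomial time, a subpath of $b^2$ edges, called its window, and a cell containing the owner of some edge of the window, called its hub, so that for every cell $Y$:*

1. *the sum, over all windows, of the fraction of the window's edges whose owner is in $Y$ is at most $2\Delta|Y|/b^3$;*
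2. *at most $2\Delta|Y|/b^3$ ends have hub $Y$.*

*Proof.* Divide each end into $b$ subpaths of $b^2$ edges. Independently for each end, pick a uniformly random edge. Let the window be the subpath containing it, and let the hub be the cell of its owner.

Both quantities are sums of independent random variables in $[0,1]$. The ends are edge-disjoint and $Y$ owns at most $\Delta|Y|$ edges, so both expectations are at most $\Delta|Y|/b^3$. This bound is at least $\Delta b$. By the Chernoff bound, each condition fails with probability at most $e^{-\Delta b/3}$. There are at most $N\le2^\Delta$ cells, so all conditions hold with probability at least $1/2$. $\square$

A *ring* is a cyclic sequence of segments, each given a direction, in which the last end of each segment is *paired* with the first end of the next. A ring may have just one segment.

LEMMA 4.3. *The family can be partitioned in polynomial time into rings of at most $2\log N+2$ segments, and each pair of ends can be labeled near or far, so that:*

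1. *the ends of a near pair have the same hub;*
2. *any two nodes in the hubs of a far pair are at distance at most $9b^3$;*
3. *each cell is the hub of at most three ends that belong to far pairs.*

*Proof.* Form a multigraph on the cells, in which each segment is an edge joining its two hubs. Repeatedly remove a cycle with at most $2\log N+2$ edges. Each removed cycle gives a ring whose pairs are all near.

A multigraph on at most $N$ vertices with minimum degree at least 3 has such a cycle. Hence every nonempty subgraph of what remains has a vertex of degree at most 2. So we can orient the remaining edges with all out-degrees at most 2.

At each cell, group the incoming edges in twos, with at most one left over. Two grouped edges form a ring: their heads are a near pair, and their tails are a far pair. A leftover edge forms a ring alone, and its ends are a far pair. A cell is then the hub of at most two far tails and one far head.

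The hubs of a far pair are linked by at most two segments and three cells. The distance in (2) is therefore at most $2\cdot4b^3+3\cdot4b\le9b^3$. $\square$

### 4.3 Closing the rings

We now treat both colors together, so there are at most 30 families. Independently for each pair of ends, perform the following experiment. For each of the two ends, choose:

- a uniformly random edge $e$ of its window, with owner $u=o(e)$;
- a uniformly random node $x$ in the cell of $u$;
- a uniformly random node $x'$ in its hub.

The ends of a near pair use the same $x'$. The ends of a far pair choose it independently.

For each family, this defines three demands. The demand $\mu_1$ is the sum, over all ends, of the distribution of $(u,x)$. The demand $\mu_2$ is the corresponding sum for $(x,x')$. The demand $\mu_3$ is the sum, over all far pairs, of the distribution of their two nodes $x'$.

A given node occurs as $u$ with total weight at most $\Delta/b^2$, because the windows of a family are edge-disjoint. By Lemma 4.2, it occurs as $x$ with total weight at most $2\Delta/b^3$, and the same holds for $x'$. The owners of the edges of a window are within distance $b^2$ of each other, so $x$ and $x'$ are within distance $b^2+8b$. Together with Lemma 4.3 and the size of the cells, this gives the following bounds.

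| demand | local with range | density at most |
|---|---|---|
| $\mu_1$ | $4b$ | $2\Delta/b^2$ |
| $\mu_2$ | $2b^2$ | $4\Delta/b^3$ |
| $\mu_3$ | $9b^3$ | $3/b^4$ |

These are the demands that Algorithm 3.1 submits. In each row, the product of range and density is $O(\Delta/b)$. By Lemma 3.1, after $O(N\log N)$ restarts there is a round in which all the demands are routed. Consider that round.

Extend the experiment for each pair of ends by drawing paths from the routings. For both ends, draw a path from $u$ to $x$ and a path from $x$ to $x'$. For a far pair, also draw a path between the two nodes $x'$. The *connector* of the pair is the union of the cycles of $\mathcal C$ that occur as nodes on these paths.

A connector is connected and bridgeless, and it contains the two chosen edges. It comes from at most five paths of at most $9\Delta^2b^3$ nodes each, so it has at most $45\Delta^3b^3$ edges.

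LEMMA 4.4. *In expected polynomial time, we can choose outcomes of the experiments so that each edge lies in at most seven connectors.*

*Proof.* By Lemma 3.1, the expected number of drawn paths through a given node is at most $30\Delta^7(16\Delta+27)/b$. An edge lies on at most $\Delta+1$ cycles of $\mathcal C$. So the expected number of connectors containing it is at most $\Delta^{10}/b\le b^{-1/2}$.

For each set of eight pairs, consider the event that their connectors have a common edge. Fix a pair, with connector $K$. By independence, the events involving this pair have total probability at most
$$\sum_e\Pr[e\in K]\,(b^{-1/2})^7\le45\Delta^3b^{-1/2}\le45\Delta^{-7}.$$
Each event involves eight pairs, and $360\Delta^{-7}\le1/4$. Fact 2.4 applies, with one variable for each pair and polynomially many events. $\square$

Trim each segment to the path strictly between the edges chosen in its two ends. The trimmed segment still contains its block. For each ring, take the union of its trimmed segments and its connectors. This union has at most $(2\Delta+2)(4b^3+45\Delta^3b^3)\le\Delta^{82}$ edges.

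The union is also bridgeless. An edge of a connector lies on a cycle in that connector. For any other edge, consider a closed walk that follows the trimmed segments in order and passes between them inside the connectors. The segments are edge-disjoint, so the walk uses this edge exactly once, and the edge is not a bridge. Hence the union is a piece.

THEOREM 4.1. *Let $\mathcal C$ be a $\Delta$-sparse family of $N$ cycles, where $\Delta\ge\max(\log N,\Delta_0)$. Algorithm 3.1 finds a cycle cover of the union of $\mathcal C$ with size at most $\Delta^{82}$ and congestion at most $105$, in expected time polynomial in $N$ and $\Delta$.*

*Proof.* An edge of a thin cycle lies in a piece from Section 4.1. An edge of a fat cycle lies in a short cycle or a block from Section 4.2. So the pieces cover all edges.

For each color, an edge lies in at most five pieces made of thin nodes. For each color and each of the three even subgraphs, it lies in at most three segments or in one short cycle. It also lies in at most seven connectors. The number of pieces containing it is thus at most $2(5+9)+7=35$. Covering each piece by Fact 2.1 multiplies this by at most three. $\square$

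## 5 Covering general graphs

The size bound in Theorem 4.1 is a large power of $\Delta$, so we need $\Delta$ to be much smaller than $k$. We find a cover in which cycles overlap few others on average, and split it into a few classes in which every cycle overlaps few others. We then compress each class to a sparse family.

The *overlap graph* of a collection of cycles joins two of them if they share an edge.

LEMMA 5.1. *For some $\lambda=(\log n)^{O(1)}$, we can find in expected polynomial time a spanning forest $T$ of $G$ and a cycle cover of size at most $\lambda k$ such that:*

1. *each cycle splits into at most $\lambda$ strands, where a strand is a path in $T$ or a single edge outside $T$;*
2. *the overlap graph has maximum degree at most $\lambda^2k$, and any $q$ of its vertices span at most $2\lambda^2q$ edges.*

*Proof.* Let $T$ consist of a breadth-first tree of each set in Fact 2.3. These trees have diameter $O(k\log n)$.

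Let $e$ be an edge and $C$ a cycle of size at most $k$ through it. The cycle meets $O(\log n)$ components of $T-e$, where $T-e=T$ if $e\notin T$. Contract these components, shortcut the image of the path $C-e$ to a simple path, and expand it again using tree paths. Together with $e$, this gives a cycle of size $O(k\log^2n)$ with $O(\log n)$ edges outside $T$.

Now subdivide each edge outside $T$ into $k$ edges. The new graph has at most $n^3$ vertices, and each of its edges lies on a cycle of size $O(k\log^2n)$. Apply Fact 2.2 to it and undo the subdivision. Each resulting cycle has only $(\log n)^{O(1)}$ edges outside $T$. For a suitable $\lambda$, the cover has size at most $\lambda k$ and congestion at most $\lambda$, and it satisfies (1). The degree bound in (2) follows.

Root the trees of $T$. The *top edges* of a tree path are its one or two edges at the vertex nearest the root. An edge outside $T$ is its own top edge. If two strands share an edge, then one of them contains a top edge of the other. Indeed, split the tree paths at their highest vertices. Of two descending paths with a common edge, the one that starts lower has its first edge on the other.

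A cycle has at most $2\lambda$ top edges, each lying on at most $\lambda$ cycles. Charging each overlap to such a top edge gives the last bound. $\square$

LEMMA 5.2. *Consider a graph of maximum degree at most $\Lambda$ in which any $q$ vertices span at most $\alpha q$ edges, where $\Lambda,\alpha\ge1$. Let $\sigma\ge2$ and $t=\lceil\log(2\Lambda)/\log\sigma\rceil$. In polynomial time, we can color the graph with $t+1$ colors so that each vertex has at most $4\alpha\sigma$ neighbors of its own color.*

*Proof.* Give each vertex a level $\psi(v)$, initially 0. As long as possible, increase some $\psi(v)$ by one for one of two reasons: $v$ has more than $4\alpha\sigma$ neighbors of level at least $\psi(v)$, or $v$ has a neighbor of level more than $\psi(v)+t$.

At any moment, let $n_j$ be the number of vertices of level at least $j$. These span at most $\alpha n_j$ edges. So at most $n_j/(2\sigma)$ vertices have moved from $j$ to $j+1$ for the first reason. At most $\Lambda n_{j+1+t}$ have done so for the second. Therefore
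$$n_{j+1}\le\frac{n_j}{2\sigma}+\Lambda n_{j+1+t}.$$
Since $\Lambda\sigma^{-t}\le1/2$, downward induction gives $n_{j+1}\le n_j/\sigma$. The levels stay logarithmic, and the process stops in polynomial time.

Color the vertices by level modulo $t+1$. Levels of neighbors differ by at most $t$, so neighbors of the same color have the same level. A vertex has at most $4\alpha\sigma$ such neighbors. $\square$

THEOREM 5.1. *There is an absolute constant $a$ with the following property. Suppose that every edge of an undirected $n$-vertex graph lies on a cycle of size at most $k$, and let $s\ge(\log n)^a$. Then the graph has a cycle cover of size at most $sk$ and congestion $O(1+\log k/\log s)$. Such a cover can be found in expected polynomial time.*

*Proof.* If $s\ge n$, use Fact 2.1. Otherwise take the cover of Lemma 5.1 and discard redundant cycles. The remaining cycles are distinct, and there are at most $n^2$ of them. We may assume that $\lambda\ge\max(2\log n,\Delta_0)$. Put
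$$\sigma=s^{1/164},\qquad d=8\lambda^2\sigma,\qquad\Delta=2\lambda^2d.$$
If $a$ is large enough, then $\sigma\ge2$ and $\lambda\Delta^{82}=\lambda(16\lambda^4)^{82}\sqrt s\le s$.

Apply Lemma 5.2 to the overlap graph, with $\alpha=2\lambda^2$ and $\Lambda=\lambda^2k$. This gives $O(1+\log k/\log s)$ classes. Within a class, each cycle shares edges with at most $d$ others. It suffices to cover the union of one class with size $sk$ and congestion 105. A cycle that shares no edge with the rest of its class is output as it is, so assume there is none.

Define a graph $\hat G$ as follows. For every edge $e=uv$ used by the class, create vertices $(u,e)$ and $(v,e)$ and join them by a *real* edge. Also join $(v,e)$ to $(v,f)$, by a single edge, if $e$ and $f$ are consecutive at $v$ on some cycle of the class. Each cycle $C$ of the class lifts to a cycle $\hat C$, and $\hat G$ is the union of the lifts. Two lifts share a vertex exactly when the original cycles share an edge.

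A vertex $(v,e)$ of $\hat C$ has degree more than 2 only if another cycle $C'$ contains $e$ and continues at $v$ differently from $C$. The common edges of two strands form a path. So the common edges of $C$ and $C'$ form a union of at most $\lambda^2$ paths, and the two cycles can diverge only at the ends of these paths. Hence $\hat C$ has at most $2\lambda^2d=\Delta$ vertices of degree more than 2.

Suppress the vertices of degree 2 in $\hat G$. The lifts become a $\Delta$-sparse family. Each new edge stands for a subpath of a lift, so it contains at most $\lambda k$ real edges. Apply Theorem 4.1 and undo the suppression.

The real edges of each resulting cycle form an even subgraph of $G$ with at most $\lambda k\Delta^{82}\le sk$ edges. Splitting these subgraphs into cycles gives the required cover, with congestion at most 105. $\square$

## 6 Extensions

Taking $s=k^\epsilon(\log n)^a$ in Theorem 5.1, with $\epsilon\in(0,1]$, gives size $k^{1+\epsilon}(\log n)^a$ and congestion $O(1/\epsilon)$. We record three consequences.

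**6.1 Weighted bounded cycle cover.** Give the edges nonnegative costs, and let the cost of a cover be the sum of the costs of its cycles. Every cover pays for each edge at least once, while ours pays for it $O(1/\epsilon)$ times.

COROLLARY 6.1. *Let $\epsilon\in(0,1]$. Given a feasible instance of the bounded cycle cover problem with bound $k$, we can find in expected polynomial time a cover of size at most $k^{1+\epsilon}(\log n)^a$ whose cost is $O(1/\epsilon)$ times the optimum. The same cover works for all cost functions, and the bound holds even against covers of unrestricted size.*

**6.2 Length constraints.** Suppose that the edges have nonnegative lengths $\ell_e$, and that each lies on a cycle of size at most $k$ and length at most $L$, where $L>0$. Subdivide each edge $e$ into $1+\lfloor k\ell_e/L\rfloor$ edges. The new graph has at most $n^3$ vertices, and each of its edges lies on a cycle of size at most $2k$. For $s\ge(3\log n)^a$, Theorem 5.1 gives a cover of the original graph by cycles of size at most $2sk$ and length at most $2sL$, with congestion $O(1+\log k/\log s)$.

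**6.3 Graphs of small diameter.** In a bridgeless graph of diameter $D$, every edge $uv$ lies on a cycle of size at most $2D+1$. To see this, take a breadth-first tree rooted at $u$ and a fundamental cycle containing $uv$.

COROLLARY 6.2. *For every $\epsilon\in(0,1]$, every bridgeless $n$-vertex graph of diameter $D$ has a cycle cover of size $D^{1+\epsilon}(\log n)^{O(1)}$ and congestion $O(1/\epsilon)$.*

## 7 Lower Bounds

We now show that the congestion in Theorem 5.1 has the right order as a function of $k$ and $s$.

THEOREM 7.1. *For all integers $k\ge4$ and $s\ge1$, there is a graph with $O(k^2)$ vertices and diameter at most $k$, in which every edge lies on a cycle of size at most $k$, such that every cover of size at most $sk$ has congestion at least*
$$\frac{\log(k/2)}{3\log(6s)}.$$

*Proof.* Put $R=6s$ and $t=\lfloor\log(k/2)/\log R\rfloor$. Start with a path of $R^t\le k/2$ edges, called the *spine*. For each $j=0,\dots,t$, divide the spine into intervals of $R^j$ edges. Join the endpoints of each interval by a new path of $\lfloor k/2\rfloor$ edges, called a *chain of rank $j$*. The chain *spans* the edges of its interval.

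A chain and its interval form a cycle of size at most $k$. There are at most $2R^t\le k$ chains, so there are $O(k^2)$ vertices. Every vertex is within distance $k/4$ of the spine, so the diameter is at most $k$.

Let $C$ be a cycle of size at most $sk$. It contains at least one and at most $3s$ chains. Let $j$ be their largest rank, and let $A$ be the set of spine edges spanned by its chains of rank $j$. Its chains of smaller rank span at most $3sR^{j-1}=R^j/2\le|A|/2$ edges, counted with multiplicity. So at least $|A|/2$ spine edges are spanned by exactly one chain of $C$.

A spine edge, together with one edge from each chain spanning it, forms a cut. A cycle crosses every cut an even number of times. Hence $C$ contains at least $|A|/2$ spine edges. Its chains span at most $3|A|/2$ edges in total, which is at most three times the number of its spine edges.

A cover contains every chain, and all chains together span $(t+1)R^t$ edges, counted with multiplicity. So the cover uses the $R^t$ spine edges at least $(t+1)R^t/3$ times in total. Some edge is used at least $(t+1)/3$ times. $\square$

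In particular, congestion $c$ can require size $\Omega(k^{1+1/(3c)})$. Also, covers of size $k(\log n)^{O(1)}$, as in [16], can require congestion $\Omega(\log n/\log\log n)$. Theorem 5.1 matches this when the power of the logarithm is large enough.

**7.1 Dependence on the number of vertices.** A standard girth example shows that, for constant congestion $c$, the size cannot be bounded in terms of $k$ alone. For $g\ge3$, take a $cg$-regular graph of girth at least $g$ with $n_0\le(cg)^{O(g)}$ vertices [4]. Add a new vertex adjacent to all others. Every edge now lies on a triangle.

A cycle of size less than $g$ must use two of the $n_0$ new edges. So a collection of such cycles with congestion $c$ has at most $cn_0/2$ members, and it misses one of the $cgn_0/2$ original edges. Thus, even for $k=3$, constant congestion can require cycles of size $\Omega(\log n/\log\log n)$.
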